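\documentclass[11pt,twoside]{article}
\usepackage[hmargin=0.9in,vmargin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newcommand{\Pb}{\mathcal{P}}
\newcommand{\dkr}{d_{\mathrm{KR}}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\muhat}{\hat{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
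\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Exact mean field extension of kernels on finitely many particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel on the states of $M$ indistinguishable particles is a kernel on the set of $M$-point empirical measures. Mean field theory relates such kernels to kernels on all probability measures in the limit $M\to\infty$. We show that an exact relation holds for each finite $M$. Over any compact state space, every Lipschitz kernel on $M$ particles is the restriction of a positive definite kernel on the whole Wasserstein space, with an isometric reproducing kernel Hilbert space and a Lipschitz constant that is larger by a factor $O(\log^4 M)$. A single linear operator extends all kernels and all observables at once. We also prove that in general every extension must lose a power of $\log M$. Since scalar functions extend without loss, this is the price of positive definiteness.
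\end{abstract}

\section{Introduction}

A system of many interacting agents can be described on two levels. Its microscopic state is a tuple $\vec x\in X^M$, its mean field state is a probability measure $\mu\in\Pb(X)$, and the empirical measure $\muhat[\vec x]$ leads from the first to the second. For scalar observables the two descriptions fit together perfectly. By McShane's formula \cite{McShane}, a function of $\vec x$ that is Lipschitz in the Kantorovich--Rubinstein distance of the empirical measures is the restriction of a function on $\Pb(X)$ with the same Lipschitz constant. Lions' theorem on limits of symmetric functions \cite{Cardaliaguet} follows from such an extension by compactness.

When observables are learned from data by a kernel method, the object that has to pass between the two levels is the kernel. Fiedler, Herty, Rom, Segala and Trimpe \cite{FHRST} proved that bounded, equicontinuous, permutation invariant kernels $k^{[M]}$ converge along a subsequence to a kernel on $\Pb(X)$. Convergence of the reproducing kernel Hilbert spaces (RKHS) and of support vector machines was established in \cite{FHRST,FHT}. These results are asymptotic and concern a whole sequence of kernels.

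In an application there is one $M$, one kernel, and one learned function
\begin{equation}\label{eq.learned}
 \hat f_M=\sum_{i=1}^N\alpha_i\,k^{[M]}(\cdot,\vec x_i).
\end{equation}
Suppose we want to evaluate it on a density, or on a population of another size, and keep its norm and its interpretation as a kernel estimator. Then we need a regular kernel on $\Pb(X)$ that agrees with $k^{[M]}$. McShane's formula, which is an intermediate step in \cite{FHRST}, does not give one. Applied to the zero kernel it returns $\rho(\mu)+\rho(\nu)$, where $\rho$ is the distance to the $M$-point empirical measures, and this function is not positive definite. We therefore ask whether a kernel method on $M$ particles is already a mean field method, and at what cost in regularity.

Let $e_M$ be the infimum of all $A$ such that, for every compact metric space $X$, every $L$-Lipschitz kernel on the $M$-point empirical measures extends to an $AL$-Lipschitz kernel on $\Pb(X)$. Our main result is that, with absolute constants $c,C>0$,
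\begin{equation}\label{eq.main}
 c\,(\log M)^{1/80}\le e_M\le C\,(\log M)^4\qquad(M\ge2).
\end{equation}
The upper bound is Theorem \ref{thm.kernel}. It comes from a random rounding of measures to $M$ particles that is unbiased, fixes empirical measures, and depends on the measure in a Lipschitz way (Theorem \ref{thm.rounding}). Averaging over the rounding maps the RKHS of $k^{[M]}$ isometrically onto the RKHS of the extension, see Theorem \ref{thm.rkhs} and Figure \ref{fig.diagram}. The lower bound is Theorem \ref{thm.lower}. It applies to all extensions, including those that are tailored to the kernel or that enlarge the RKHS.

\begin{figure}[ht]\centering
\begin{tikzcd}[column sep=9em,row sep=2.6em]
 k^{[M]}\text{ on }X^M \arrow[r,"\text{exact extension}"] \arrow[d] & \bar k^{[M]}\text{ on }\Pb(X) \arrow[d]\\
 H_{k^{[M]}} \arrow[r,"E_M","\text{isometric and onto}"'] & H_{\bar k^{[M]}}
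\end{tikzcd}
\caption{Kernels and their RKHS on the two levels. The number $M$ is fixed.}
\label{fig.diagram}
\end{figure}

Three earlier approaches give partial answers. Averaging over $M$ independent samples from $\mu$ preserves positive definiteness and the Lipschitz constant, but it changes the values at empirical measures, by up to order $M^{-1/d}$ for $X\subset\R^d$, $d\ge3$. Transfer between input sizes by sampling is developed in \cite{LC}; see \cite{DDKT} for polynomial kernels. Secondly, the feature map of a Lipschitz kernel is $\frac12$-H\"older \cite[Proposition~4.1]{FHRST}, so Minty's theorem \cite{Minty} gives an exact extension, but only with a square root modulus. Thirdly, for $X\subset\R^d$ the theorem of Lee and Naor \cite{LN} on doubling subsets gives an exact Lipschitz extension with loss $O(Md)$. The upper bound in \eqref{eq.main} replaces this by a polylogarithm and does not depend on $X$. We know of no earlier lower bound that grows with $M$.

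The proofs use several known ideas. Lipschitz extension by random retractions goes back to \cite{LN}, see also \cite{Ohta,AP}. Random hierarchical partitions and the telescoping of volume ratios are from \cite{Bartal,FRT}. Rounding along a hierarchy, and hierarchies that evolve with the input, appear in work on the $k$-server problem \cite{BBMN,BCLLM,Lee}. Those procedures depend on the past, whereas an extension must be a function of the measure alone. We achieve this with Sampford's sampling design \cite{Sampford} and a damped matrix scaling of the type used in \cite{CPSV}. The lower bound ends with the linearization argument of \cite{JL} for Sobczyk's badly complemented subspace \cite{Sobczyk}; see \cite{NR} for lower bounds for arbitrary subsets. The new step there is to separate integer configurations from measures by passing to a covering graph of large girth.

Section \ref{sec.prelim} fixes notation. The extension is constructed in Section \ref{sec.ext}, and its RKHS is identified in Section \ref{sec.rkhs}. Section \ref{sec.lower} proves the lower bound. Section \ref{sec.examples} gives examples with bounded loss, and Section \ref{sec.conclusion} states what remains open.

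\section{Preliminaries and notation}\label{sec.prelim}

Throughout, $(X,d_X)$ is a compact metric space and $M\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line, unless they are explicitly used as indices. For a signed measure $\xi$ on $X$ of total mass zero, put
\[
 \|\xi\|=\sup\Big\{\int\phi\dd\xi \;\Big|\; \phi\text{ is 1-Lipschitz}\Big\},\qquad \dkr(\mu,\nu)=\|\mu-\nu\|.
\]
This is the optimal cost of transporting the positive part of $\xi$ to the negative part. If $\xi$ is integer valued, the optimum is attained by a matching of positive and negative units. We write $\WW$ for the same distance on $\Pb(\Pb(X))$, built from $\dkr$.

Let $\muhat[\vec x]=\frac1M\sum_i\delta_{x_i}$ and $\Pb_M(X)=\{\muhat[\vec x]\mid \vec x\in X^M\}$. A \emph{configuration} is a finite sum of unit Dirac masses. In proofs we multiply all probability measures by $M$. Then $\Pb_M(X)$ becomes the set of configurations of mass $M$, and ratios of Lipschitz constants do not change.

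\subsection{Reproducing kernel Hilbert spaces}
A \emph{kernel} is a symmetric function whose Gram matrices are positive semidefinite; as usual we call this property positive definiteness. Equivalently, $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a \emph{feature map} $\Phi$ into a Hilbert space. For any feature map, the RKHS $H_k$ consists of the functions $\langle w,\Phi(\cdot)\rangle$, and the norm of such a function is the least norm of a vector $w$ that represents it \cite[Theorem~4.21]{SC}. A kernel is \emph{$L$-Lipschitz} if it is $L$-Lipschitz in each argument.

\subsection{Two facts about sampling}
The first fact concerns exponential clocks, see e.g.\ \cite{BNS}. Let $(T_i)_{i\in I}$ be finitely many independent standard exponential variables. The \emph{winner} for a nonzero weight vector $p\in\R_{\ge0}^I$ is the index that minimizes $T_i/p_i$. For two weight vectors and the same clocks,
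\begin{equation}\label{eq.clocks}
 \Prob(\text{the winners for $p$ and $p'$ differ})\le\|p-p'\|_1/\|p\|_1 .
\end{equation}
Indeed, $i$ wins both times if $T_i/(p\wedge p')_i<T_j/(p\vee p')_j$ for all $j\ne i$. This has probability at least $(p\wedge p')_i/\|p\vee p'\|_1$, and we sum over $i$.

For the second fact, let $\nu$ be the law of a vector $m$ of independent Bernoulli variables conditioned on their sum. If both are defined, the laws $\nu(\cdot\mid m_i=0)$ and $\nu(\cdot\mid m_i=1)$ can be coupled so that the two vectors differ by the transfer of one unit between two coordinates. This is the stochastic covering property \cite{PP}, a form of Efron's monotonicity theorem \cite{Efron}. Conditioning on a coordinate gives a law of the same type. Hence, if $g$ changes by at most $1$ under a transfer and $\E_\nu g=0$, then
\begin{equation}\label{eq.cover}
 |\E_\nu[g\,m_i]|\le\Var_\nu(m_i),\qquad |\E_\nu[g\mid m_i,m_j]|\le2 .
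\end{equation}

\section{The mean field extension of kernels}\label{sec.ext}

We use the conditions of \cite[Assumption~3.1]{FHRST}, for a single value of $M$.

\begin{assumption}\label{ass}
The kernel $k^{[M]}$ on $X^M$ has the following properties.
\begin{enumerate}
\item \emph{(Symmetry)} It is invariant under permutations of either argument. We regard it as a kernel on $\Pb_M(X)$.
\item \emph{(Boundedness)} $|k^{[M]}|\le C_k$.
\item \emph{(Continuity)} For a concave modulus of continuity $\omega_k$ and all $\mu,\mu',\nu,\nu'\in\Pb_M(X)$,
\[
 |k^{[M]}(\mu,\nu)-k^{[M]}(\mu',\nu')|\le\omega_k\big(\dkr(\mu,\mu')+\dkr(\nu,\nu')\big).
\]
\end{enumerate}
\end{assumption}

Concavity is no restriction, since $\Pb(X)$ is bounded. Put $L_M=C(\log M)^4$, with a sufficiently large absolute constant.

\begin{theorem}\label{thm.kernel}
Under Assumption \ref{ass} there is a kernel $\bar k^{[M]}$ on $\Pb(X)$ with
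\[
 \bar k^{[M]}(\muhat[\vec x],\muhat[\vec x'])=k^{[M]}(\vec x,\vec x')\qquad\text{for all }\vec x,\vec x'\in X^M,
\]
which is bounded by $C_k$ and has the modulus of continuity $t\mapsto\omega_k(L_Mt)$.
\end{theorem}

This follows from a statement about Wasserstein space that does not involve kernels.

\begin{theorem}\label{thm.rounding}
There is a map $\mu\mapsto R_\mu$ from $\Pb(X)$ to $\Pb(\Pb_M(X))$ with the following properties.
\begin{enumerate}
\item \emph{(Exactness)} $R_\mu=\delta_\mu$ for $\mu\in\Pb_M(X)$.
\item \emph{(Unbiasedness)} $\int m\dd R_\mu(m)=\mu$ for all $\mu$.
\item \emph{(Stability)} $\WW(R_\mu,R_\nu)\le L_M\,\dkr(\mu,\nu)$ for all $\mu,\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm.kernel}]
Define
\begin{equation}\label{eq.kbar}
 \bar k^{[M]}(\mu,\nu)=\iint k^{[M]}(m,m')\dd R_\mu(m)\dd R_\nu(m').
\end{equation}
This is a kernel, with feature map $\bar\Phi(\mu)=\int k^{[M]}(\cdot,m)\dd R_\mu(m)\in H_{k^{[M]}}$. It is bounded by $C_k$, and it extends $k^{[M]}$ by exactness. To get the modulus, couple $R_\mu$ with $R_{\mu'}$ optimally, do the same independently for $R_\nu$ and $R_{\nu'}$, and apply Jensen's inequality to $\omega_k$.
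\end{proof}

To prove Theorem \ref{thm.rounding} we first round vectors, then measures on a fixed hierarchy, and finally let the hierarchy depend on the measure.

\subsection{Rounding a vector}
Let $I$ be finite and let $y\in\R^I_{\ge0}$ have an integer sum. If $y$ is an integer vector, put $S_y=\delta_y$. Otherwise let $S_y$ be the law on integer vectors $m$ with $\sum m_i=\sum y_i$ given by
\begin{equation}\label{eq.sampford}
 S_y(m)\propto\|m-y\|_1\prod_{i\in I}(1-|m_i-y_i|)_+ .
\end{equation}
This is Sampford's design \cite{Sampford}. Each coordinate is rounded up or down. Integer coordinates of $y$ stay fixed and have no influence on the others.

\begin{lemma}\label{lem.star}
The mean of $S_y$ is $y$. Suppose that a function $g$ of nonnegative integer vectors changes by at most $1$ when a unit is transferred between two coordinates. If $h>0$ and $y'=y+h(e_a-e_b)\ge0$, then $|\E_{S_y}g-\E_{S_{y'}}g|\le42h$.
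\end{lemma}

\begin{proof}
After discarding integer coordinates and subtracting integer parts, we may assume $y\in(0,1)^I$. Let $\nu$ be the law of independent Bernoulli$(y_i)$ variables conditioned to have sum $\sum y_i$. Put
\[
 D(m)=\tfrac12\|m-y\|_1=\sum_i(1-y_i)m_i=\sum_iy_i(1-m_i),\qquad \delta=\E_\nu D,
\]
so that $S_y=D\nu/\delta$.

\textbf{Step 1.} We recall why the mean is $y$. If $m_a=1$, $m_j=0$, and $m'$ has these two entries exchanged, then $(1-y_a)y_j\nu(m)=y_a(1-y_j)\nu(m')$. Summing over $m$ and $j$ gives $(1-y_a)S_y(m_a=1)=y_aS_y(m_a=0)$, as required.

The map $y\mapsto S_y$ is continuous. At noninteger $y$ this follows from \eqref{eq.sampford}, and at integer $y$ from the formula for the mean. It therefore suffices to bound the derivative of $\E_{S_y}g$ in the direction $e_a-e_b$ when $y_a,y_b\notin\Z$.

\textbf{Step 2.} Normalize $\E_\nu g=0$ and write $\bar g=\E_{S_y}g$. Since $S_y(m)\propto D(m)\prod_i(y_i/(1-y_i))^{m_i}$, the derivative is
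\[
 \frac{\Cov_{S_y}(g,m_a)}{y_a(1-y_a)}-\frac{\Cov_{S_y}(g,m_b)}{y_b(1-y_b)}-\frac{\E_\nu[(g-\bar g)(m_a-m_b)]}{\delta}.
\]
By Step 1, the first term equals $\E_{S_y}[g\mid m_a=1]-\E_{S_y}[g\mid m_a=0]$. The law $S_y$ is a mixture of the laws $\nu(\cdot\mid m_i=1)$, so by \eqref{eq.cover} this term has absolute value at most $4$. The same holds for the second term.

Let $v=\sum_i\Var_\nu(m_i)$. By \eqref{eq.cover} we have $|\bar g|\le v/\delta$, and the third term is at most $v/\delta+v/\delta^2$ in absolute value. Moreover $v\le\E_\nu\|m-y\|_2^2\le2\delta$. It remains to show $v\le32\delta^2$, which is now clear if $\delta\ge\frac14$. If $\delta<\frac14$, choose $m^0$ in the support of $\nu$ with $\|m^0-y\|_1\le2\delta$. Then
\[
 \nu(m)\le\frac{\nu(m)}{\nu(m^0)}\le\prod_{i:\,m_i\ne m_i^0}2|y_i-m^0_i| .
\]
Every $m\neq m^0$ differs from $m^0$ in at least two places. Hence $v\le\E_\nu\|m-m^0\|_1\le\sum_{j\ge2}j(4\delta)^j/j!\le32\delta^2$.
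\end{proof}

\subsection{Rounding along a hierarchy}
Let $X$ be finite, $D>0$ and $\theta\ge200$. A \emph{hierarchy} is a finite rooted tree in which each leaf $B$ carries a nonempty set $X_B\subseteq X$, such that the union of the sets below a node of depth $j$ has diameter at most $D\theta^{-j}$. The sets may overlap and the leaves may have different depths. A \emph{load} is a nonnegative measure $\zeta$ of integer mass on the pairs $(B,x)$ with $x\in X_B$.

We define a random configuration $\mathcal R(\zeta)$ of the same mass $n$ by recursion, with $\mathcal R(0)=0$. If the root is a leaf, draw $n$ independent points from $\zeta/n$. Otherwise let $y_i\pi_i$ be the part of $\zeta$ below the child $i$, where $\pi_i$ has mass one, and omit children without mass. Draw $m\sim S_y$ and add up independent copies of $\mathcal R(m_i\pi_i)$. By induction, the mean of $\mathcal R(\zeta)$ is the image of $\zeta$ in $X$.

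\begin{lemma}\label{lem.tree}
Let $f$ be a 1-Lipschitz function of configurations, and let $\zeta'$ arise from $\zeta$ by moving mass $h$ from $(B,x)$ to $(B',x')$. Then $|\E f(\mathcal R(\zeta))-\E f(\mathcal R(\zeta'))|$ is at most $h\,d_X(x,x')$ if $B=B'$. It is at most $100hD\theta^{-j}$ if the last common ancestor of $B$ and $B'$ has depth $j$.
\end{lemma}

\begin{proof}
We use induction on the height. If the root is a leaf, couple the samples one by one. If $B$ and $B'$ lie below the same child $a$, then $y$ does not change. Given $m$, the mass $hm_a/y_a$ is moved within the subtree of $a$. This mass has mean $h$, so the induction hypothesis gives the claim.

Now let $B,B'$ lie below different children $a,b$, and discard children that are empty for both loads. By induction, moving a total mass $t$ in any way within the subtree of one child changes the expectation of a 1-Lipschitz function by at most $100tD/\theta\le tD/2$.

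Let $g(m)$ be the expectation of $f$ when the children receive the masses $m_i$, with the shape $\pi'_b$ for the child $b$ and the shapes $\pi_i$ for all others. If $y_b>0$, then $m_b\pi_b'$ arises from $m_b\pi_b$ by moving at most the mass $m_bh/(y_b+h)$, whose mean under $S_y$ is at most $h$. If $y_b=0$, then $m_b=0$. The same reasoning applies to the child $a$ under $S_{y'}$. Thus
\[
 |\E f(\mathcal R(\zeta))-\E_{S_y}g|\le hD/2,\qquad |\E f(\mathcal R(\zeta'))-\E_{S_{y'}}g|\le hD/2 .
\]

Next we compare $g(m+e_i)$ with $g(m+e_{i'})$. If the child $i$ is a leaf, its additional unit produces one additional point. If not, attach to $i$ a new leaf that carries one of the points already below $i$. This does not increase the height. Replace the load $(m_i+1)\pi_i$ by $m_i\pi_i$ plus a unit mass on the new leaf, at a cost of at most $D/2$. Since \eqref{eq.sampford} ignores integer coordinates, the outcome is now $\mathcal R(m_i\pi_i)$ plus one point. Treat $i'$ in the same way. The two additional points are at distance at most $D$, so $|g(m+e_i)-g(m+e_{i'})|\le2D$. By Lemma \ref{lem.star} the total change is at most $hD+84hD$.
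\end{proof}

\subsection{A hierarchy that follows the measure}
To obtain a bound that does not depend on $X$, we draw the cluster centres from the measure itself. Moving a small mass may then move a centre, and with it the boundary of a heavy cluster. The weights $a_x$ below prevent this: on average, a unit of mass acts as the centre for a bounded amount of mass.

\begin{proof}[Proof of Theorem \ref{thm.rounding}]
Until the last step, $X$ is finite and has at least two points. Write $z=M\mu$, $\lambda=\log(M+1)>1$ and $\gamma=1-1/\lambda$.

\textbf{Step 1.} We define random labels at a scale $r>0$. For $x,y\in X$ let
\[
 \bar\kappa_{xy}=\frac1M(M+1)^{\min\{1,(2-2d_X(x,y)/r)_+\}},\qquad \kappa_{xy}=\bar\kappa_{xy}-\frac1M .
\]
Then $\kappa_{xy}=1$ for $d_X(x,y)\le r/2$, $\kappa_{xy}=0$ for $d_X(x,y)\ge r$, and $\log\bar\kappa$ is $(2\lambda/r)$-Lipschitz in each argument. Consider the equations
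\begin{equation}\label{eq.scaling}
 V_x=\sum_y\kappa_{xy}a_yz_y,\qquad W_x=\max\{1,V_x\},\qquad a_x=W_x^{-\gamma}.
\end{equation}
They say that $\log W$ is a fixed point of a $\gamma$-contraction for the supremum norm. So there is a unique solution, and it is uniformly continuous in $z$. It satisfies $a_x\le1$, $1\le W_x\le M$ and $1\le a_xW_x\le e$. Moreover $W_x\le1+\sum_y\bar\kappa_{xy}a_yz_y\le3W_x$. It follows that
\begin{equation}\label{eq.harnack}
 d_X(x,x')\le r/(4\lambda)\quad\Longrightarrow\quad\bar\kappa_{xy}\le2\bar\kappa_{x'y}\ \text{ for all } y,\qquad W_x\le6W_{x'} .
\end{equation}
Take one family of exponential clocks indexed by $X\cup\{\emptyset\}$. The \emph{label} $\ell(x)$ is the winner for the weights
\[
 p_x(y)=\kappa_{xy}a_yz_y\quad(y\in X),\qquad p_x(\emptyset)=W_x-V_x=(1-V_x)_+ .
\]
These weights sum to $W_x$. If $z_x\ge1$, then $\ell(x)\ne\emptyset$, because $V_x<1$ would give $a_x=1$ and hence $V_x\ge z_x\ge1$.

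\textbf{Step 2.} We define $R_\mu$. Let $\theta=200$ and $r_j=\theta^{-j}\diam X$, and choose $J$ so that $r_J$ is smaller than all nonzero distances. Draw independent labelings $\ell_j$ at the scales $r_j$, $1\le j\le J$. The \emph{address} of $x$ is the word $\ell_1(x)\ell_2(x)\cdots\ell_J(x)$, cut off after its first $\emptyset$. The prefixes of the addresses form a tree whose leaves are the addresses, and each leaf carries the points with that address. Points below a node of depth $j\ge2$ share a label other than $\emptyset$ at scale $r_{j-1}$. So this is a hierarchy with $D=3\theta\diam X$.

Put the mass $z_x$ on the pair formed by the address of $x$ and $x$. Let $R_\mu$ be the law of $\mathcal R/M$, including the randomness of the labels. Unbiasedness is clear. If $z$ is a configuration, every point of its support is alone in its leaf and all nodes have integer mass. Then $\mathcal R=z$, which is exactness.

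\textbf{Step 3.} We couple the labels at one scale $r$ for $z$ and for
\[
 z'=z+h(\delta_v-\delta_u),\qquad 0<h\le z_u .
\]
Write $z^0=z-h\delta_u$ and $d=d_X(u,v)$. Primes refer to $z'$. Landau symbols refer to $h\to0$ with $X$ and $M$ fixed, and they are uniform in $z$. Call the scale \emph{coarse} if $d\le r/(4\lambda)$ and \emph{fine} otherwise. Put
\[
 \vartheta=\frac1{W_u}\sum_y|\kappa_{uy}-\kappa_{vy}|\,a_yz_y\ \text{ at a coarse scale},\qquad\vartheta=1\ \text{ at a fine scale}.
\]
We will construct a coupling for which
\begin{equation}\label{eq.onescale}
 \sum_xz^0_x\,\Prob(\ell(x)\ne\ell'(x))+h\,\Prob(\ell(u)\ne\ell'(v))\le C\lambda h\vartheta+o(h).
\end{equation}

Give each index $y\in X$ the weights $\kappa_{xy}a_yz_y^0$ and $\kappa_{xy}a'_yz_y^0$ in the two labelings. The remaining weights are $h\kappa_{xu}a_u$ in the first and $h\kappa_{xv}a'_v$ in the second. Assign them to one common new index at a coarse scale, and to two different new indices at a fine scale. Use the same clocks for both labelings. In each labeling we have split one index into two, in a ratio that does not depend on $x$. The same one of the two beats the other for all $x$, and the minimum of the two scaled clocks has the original law. So the law of each labeling is unchanged, up to the names of the labels. The points that receive a given label other than $\emptyset$ in at least one of the labelings form a set of diameter at most $3r$.

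Let $\varepsilon_x=h|\kappa_{xu}a_u-\kappa_{xv}a'_v|$ at a coarse scale and $\varepsilon_x=h(\kappa_{xu}a_u+\kappa_{xv}a'_v)$ at a fine scale. Put
\[
 \eta_x=\sum_y\kappa_{xy}z^0_y|a_y-a'_y|+\varepsilon_x,\qquad\Sigma=\sum_xz_xa_x\eta_x .
\]
Then $|W_x-W_x'|\le|V_x-V'_x|\le\eta_x$, and the two weight vectors of $x$ are at $\ell_1$-distance at most $2\eta_x$. By \eqref{eq.clocks},
\begin{equation}\label{eq.labelchange}
 \Prob(\ell(x)\ne\ell'(x))\le2\eta_x/W_x\le2a_x\eta_x .
\end{equation}
The mean value theorem gives $|a_y-a_y'|\le(\gamma+o(1))a_y\eta_y/W_y$. Since $\kappa$ is symmetric,
\[
 \Sigma=\sum_yz^0_y|a_y-a'_y|V_y+\sum_xz_xa_x\varepsilon_x\le(\gamma+o(1))\Sigma+\sum_xz_xa_x\varepsilon_x .
\]
So $\Sigma\le2\lambda\sum_xz_xa_x\varepsilon_x$ for small $h$. At a fine scale the last sum is $h(a_uV_u+a_v'V_v)\le Ch$. At a coarse scale it is at most
\[
 h\,a_uW_u\vartheta+h\,|a_u-a_v|V_v+o(h)\le Ch\vartheta+o(h),
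\]
where we used $|W_u-W_v|\le\vartheta W_u$ and \eqref{eq.harnack}. With \eqref{eq.labelchange}, this bounds the first term of \eqref{eq.onescale}. For the second term, \eqref{eq.clocks} gives $\Prob(\ell(u)\ne\ell(v))\le2\vartheta$, and \eqref{eq.labelchange} gives $\Prob(\ell(v)\ne\ell'(v))=o(1)$.

\textbf{Step 4.} Let $\vartheta_j$ be the value of $\vartheta$ at the scale $r_j$. We show that
\begin{equation}\label{eq.scales}
 \sum_jr_j\vartheta_j\le C\lambda^2\log(2\lambda)\,d .
\end{equation}
The fine scales form a geometric series and contribute at most $C\lambda d$. Let $r$ be coarse. Then $\kappa_{uy}=\kappa_{vy}$ unless $y$ lies in $A=\{y\mid r/4<d_X(u,y)\le2r\}$, and always $|\kappa_{uy}-\kappa_{vy}|\le(4\lambda d/r)\bar\kappa_{uy}$. Hence
\[
 r\vartheta\le4\lambda d\,\beta,\qquad\text{where }\ \beta=\sum_{y\in A}\frac{\bar\kappa_{uy}a_y}{W_u}\,z_y\le3 .
\]
Let $N(t)=1+z(\{x\mid d_X(u,x)\le t\})$ and $t_0=r/(4\lambda)$. By \eqref{eq.harnack} and $a_x\ge1/W_x$,
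\[
 3W_y\ge\sum_{x:\,d_X(u,x)\le t_0}\bar\kappa_{xy}a_xz_x\ge\frac{\bar\kappa_{uy}}{12W_u}\,(N(t_0)-1).
\]
Since $a_y\le e/W_y$ and also $\bar\kappa_{uy}a_y/W_u\le2$, we get $\bar\kappa_{uy}a_y/W_u\le C/N(t_0)$. Therefore
\[
 \beta\le C\min\Big\{1,\frac{N(2r)}{N(t_0)}-1\Big\}\le C\log\frac{N(2r)}{N(t_0)} .
\]
The function $\log N$ is nondecreasing with values in $[0,\lambda]$. Every number lies in at most $C\log(2\lambda)$ of the intervals $(r_j/(4\lambda),2r_j]$. Summing over $j$ gives \eqref{eq.scales}.

\textbf{Step 5.} We prove stability. Apply the coupling of Step 3 independently at each scale. The addresses from both families of labelings together still form a hierarchy with the same $D$. To pass from the first load to the second, move each mass $z_x^0$ from the old to the new address of $x$. Then move the mass $h$ from $u$ with its old address to $v$ with its new address.

By Lemma \ref{lem.tree}, a move between addresses that first differ in position $j$ costs at most $Cr_j$ per unit of mass. A move within one leaf costs the distance travelled. By \eqref{eq.onescale} and \eqref{eq.scales}, the expectation of a 1-Lipschitz function of $\mathcal R$ thus changes by at most
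\[
 hd+C\lambda h\sum_jr_j\vartheta_j+o(h)\le C\lambda^3\log(2\lambda)\,hd+o(h)\le L_Mhd+o(h).
\]
Dividing a move into many small moves removes the term $o(h)$. An optimal transport plan joins any two measures $z,z'$ by finitely many moves of total cost $\|z-z'\|$. This proves the theorem for finite $X$.

\textbf{Step 6.} For compact $X$, choose finite sets $X_1\subseteq X_2\subseteq\cdots$ with dense union. The maps constructed for the $X_i$ are $L_M$-Lipschitz and take values in the compact space $\Pb(\Pb_M(X))$. By a diagonal argument, a subsequence converges at every measure with rational weights that is supported in some $X_i$. These measures are dense, so the limit extends to an $L_M$-Lipschitz map on $\Pb(X)$. Exactness and unbiasedness pass to the limit and then to the closure.
\end{proof}

\section{The reproducing kernel Hilbert space of the extended kernel}\label{sec.rkhs}

For a continuous function $f$ on $\Pb_M(X)$, define
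\[
 E_Mf(\mu)=\int f\dd R_\mu,\qquad\mu\in\Pb(X).
\]
The operator $E_M$ is linear, positive and independent of the kernel, and $E_Mf$ extends $f$. It multiplies Lipschitz constants by at most $L_M$, also when $f$ takes values in a Banach space.

\begin{theorem}\label{thm.rkhs}
Under Assumption \ref{ass}, $E_M$ is an isometry from $H_{k^{[M]}}$ onto $H_{\bar k^{[M]}}$. Its inverse is restriction to $\Pb_M(X)$.
\end{theorem}

\begin{proof}
For the feature map $\bar\Phi$ of \eqref{eq.kbar}, the reproducing property gives $\langle f,\bar\Phi(\mu)\rangle=E_Mf(\mu)$. So $H_{\bar k^{[M]}}$ consists of the functions $E_Mf$ with $f\in H_{k^{[M]}}$. Each of them is represented by only one $f$, namely its restriction. Hence the norms agree.
\end{proof}

\begin{corollary}
Let $\vec x_1,\ldots,\vec x_N\in X^M$, and let $\mathcal J$ be any real function of $N+1$ variables. Then $E_M$ maps the minimizers of $\mathcal J(f(\vec x_1),\ldots,f(\vec x_N),\|f\|)$ over $H_{k^{[M]}}$ bijectively to the minimizers of the same problem over $H_{\bar k^{[M]}}$ with inputs $\muhat[\vec x_i]$. It maps \eqref{eq.learned} to $\sum_i\alpha_i\bar k^{[M]}(\cdot,\muhat[\vec x_i])$.
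\end{corollary}

\begin{proof}
The bijection $E_M$ preserves the norm and the values at the data. The last claim follows from \eqref{eq.kbar} and exactness.
\end{proof}

For a finite-dimensional state space, the extensions have a common modulus of continuity that does not depend on $M$. Mean field convergence then becomes uniform convergence of kernels on one fixed space.

\begin{proposition}
Let $X\subset\R^d$ be compact. There is a constant $C_X$ such that for all $M$ and all $\mu\ne\nu$, with $t=\dkr(\mu,\nu)$,
\[
 \WW(R_\mu,R_\nu)\le C_X\,t\log^4(e+1/t).
\]
If the kernels $k^{[M]}$ satisfy Assumption \ref{ass} with a common $\omega_k$, their extensions are therefore equicontinuous. If $k$ is continuous on $\Pb(X)^2$ and $\sup_{\Pb_M(X)^2}|k^{[M]}-k|\to0$ along a sequence of values of $M$, then $\bar k^{[M]}\to k$ uniformly along that sequence.
\end{proposition}

\begin{proof}
Split $X$ into $C_X\epsilon^{-d}$ cells of diameter at most $\epsilon$. Move the mass of each cell to one of its points and round these masses to multiples of $1/M$. With $\epsilon=M^{-1/(d+1)}$, this shows that every $\mu$ is within $C_XM^{-1/(d+1)}$ of $\Pb_M(X)$. Exactness and stability give
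\begin{equation}\label{eq.close}
 \WW(R_\mu,\delta_\mu)\le C_X(L_M+1)M^{-1/(d+1)}\le C_X'M^{-1/(d+2)} .
\end{equation}
If $t\ge M^{-1/(d+2)}$, the first claim follows from \eqref{eq.close} and the triangle inequality. Otherwise $\log M\le(d+2)\log(1/t)$, and it follows from stability. For the convergence, replace $k^{[M]}$ by $k$ in \eqref{eq.kbar}, and use \eqref{eq.close} and the uniform continuity of $k$.
\end{proof}

\section{A lower bound for the loss}\label{sec.lower}

\begin{theorem}\label{thm.lower}
For every sufficiently large $M$ there are a finite metric space $X$, a number $L>0$ and an $L$-Lipschitz kernel on $\Pb_M(X)$ such that every kernel on $\Pb(X)$ that extends it has Lipschitz constant at least $c\,L(\log M)^{1/80}$.
\end{theorem}

Since $e_M\ge1$ for all $M$, this gives the lower bound in \eqref{eq.main}. The state space will be a graph of large girth that lies, in many sheets, over a thin neighbourhood of a subspace of $\ell_1^n$. We put a particle on every vertex and add one more. For configurations near such a state, the position of the additional particle can be read off in a Lipschitz way, because the graph looks like a tree around it. A measure can spread the additional particle over all sheets. Reading off its position would then produce an almost projection onto the subspace, and the subspace has no such map of small norm.

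\subsection{The state space}
Let $p$ be a large power of two, and put
\begin{gather*}
 n=p^{12},\qquad\tau=n^4,\qquad s=n^5,\qquad\sigma=n^6,\qquad\Delta=4p^6\sigma,\\
 K=2p+1,\qquad r=p\sigma,\qquad r_1=5Kr,\qquad r_2=5K^2r_1 .
\end{gather*}
Let $\sH$ be the normalized Sylvester--Hadamard matrix of order $n$. It is symmetric and orthogonal, its entries are $\pm n^{-1/2}$, and its trace is zero. Then $\sP=(I+\sH)/2$ and $\sQ=(I-\sH)/2$ are complementary orthogonal projections of rank $n/2$. Define
\[
 \Lambda=\{y\in\Z^n\mid\|\sQ y\|_2\le2\sqrt n,\ \|y\|_1\le\Delta\}.
\]

Following Margulis \cite{Margulis}, we construct a finite group $\Gamma$ with elements $g_1,\ldots,g_n$ that satisfy no nontrivial relation of length at most $g=10r_2$. The matrix $U=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose generate a free group, so the matrices $U^iU^{\top}U^{-i}$, $1\le i\le n$, are free. They and their inverses have norm at most $27n^2$. Their images in $\Gamma=SL_2(\Z/q\Z)$, with $q=(27n^2)^g+2$, therefore have the required property. Note that $s\le g\le|\Gamma|\le q^4$.

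Let $G$ be the graph on $Y=\Lambda\times\Gamma$ in which $(y,w)$ is joined to $(y+e_i,wg_i)$ whenever both lie in $Y$. Its girth exceeds $10r_2$. Since $g\le Cp^{76}$, for large $p$ we have
\begin{equation}\label{eq.size}
 \log(|Y|+1)\le p^{77}.
\end{equation}
We regard edges as unit intervals and write $d_G$ for the path distance, which may be infinite. The map $\pos(y,w)=y$, extended linearly along edges, is 1-Lipschitz into $\ell_1^n$ and satisfies $\|\sQ\pos\|_2\le2\sqrt n$. We give $Y$ the metric
\[
 d_Y(a,b)=\min\{d_G(a,b),\ \sigma+\|\pos(a)-\pos(b)\|_1\}.
\]
The map $\pos$ is also 1-Lipschitz for $d_Y$. We write $\|\cdot\|$ and $\|\cdot\|_G$ for the transport costs with respect to $d_Y$ and $d_G$.

Let $A\subseteq Y$ be nonempty with $d_G$-diameter at most $r_2$. By the girth bound, the ball of radius $r_2$ around any point of $A$ is isometric to a metric tree. So $A$ has a unique circumcentre $c(A)$, possibly inside an edge, and a circumradius $\rad A\le r_2$. For $o$ in that ball we have $\max_{a\in A}d_G(o,a)=\rad A+d_G(o,c(A))$. For two such sets it follows that
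\begin{equation}\label{eq.centre}
 A\subseteq A'\quad\Longrightarrow\quad d_G(c(A),c(A'))\le\rad A'-\rad A .
\end{equation}

\subsection{Integer and fractional perturbations}
Let $\mathcal Z$ be the set of integer valued signed measures on $Y$ of total mass one.

\begin{lemma}\label{lem.integer}
There is a map $f:\mathcal Z\to\R^n$ such that for all $\xi,\xi'\in\mathcal Z$ and $a\in Y$,
\begin{gather*}
 \|f(\xi)-f(\xi')\|_1\le Cp^5\|\xi-\xi'\|,\qquad\|f(\delta_a)-\pos(a)\|_1\le Cp^5\sigma,\\
 \|f(\xi)\|_1\le2\Delta,\qquad\|\sQ f(\xi)\|_2\le n .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\rho(\xi)=\min_{a\in Y}\|\xi-\delta_a\|$ and $\mathcal N=\{\xi\in\mathcal Z\mid\rho(\xi)\le r\}$. Balls and distances between points refer to $d_G$ in this proof, unless $d_Y$ is named.

\textbf{Step 1.} We replace $\xi\in\mathcal N$ by a measure with few atoms. Take an optimal matching for $\xi-\delta_a$ of cost at most $r=p\sigma$. At most $p$ of its pairs have $d_Y\ne d_G$. Adding these pairs to $\delta_a$ gives $\xi_0\in\mathcal Z$ with total variation at most $K$ and $\|\xi-\xi_0\|_G\le r$.

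For $o\in Y$ let $\alpha_\xi(o)$ be the maximum of $\int\phi\dd\xi$ over all $\phi:Y\to[-r_1,r_1]$ that are 1-Lipschitz for $d_G$ and vanish outside the ball of radius $r_1$ around $o$. If this ball misses the support of $\xi_0$, then $\alpha_\xi(o)\le r$.

Split the support of $\xi_0$ into groups by linking points at distance at most $5r$. Suppose a group has nonzero total mass. The test function $\pm(5r-d_G(\cdot,\text{group}))_+$ then shows that $\alpha_\xi\ge5r-r=4r$ on this group. Collapse each group onto one of its points and call the result $\hat\xi$. Then $\hat\xi\in\mathcal Z$ has total variation at most $K$, and
\begin{equation}\label{eq.hatxi}
 \alpha_\xi\ge4r\ \text{ on the support of }\hat\xi,\qquad\|\xi-\hat\xi\|_G\le r+Kr_1\le2Kr_1 .
\end{equation}
Fix one such $\hat\xi$ for each $\xi\in\mathcal N$.

\textbf{Step 2.} For $r\le t<4r$, let $A_t(\xi)=\{o\in Y\mid\alpha_\xi(o)>t\}$. This set is covered by $K$ balls of radius $r_1$. Split it into \emph{clusters} by linking points at distance at most $5Kr_1$. Each cluster has diameter at most $2Kr_1+5K(K-1)r_1\le r_2$. For $a$ in the support of $\hat\xi$, let $A_t(\xi,a)$ be the cluster that contains $a$. Define
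\[
 b_t(\xi)=\sum_a\hat\xi_a\pos\big(c(A_t(\xi,a))\big),\qquad b(\xi)=\frac1r\int_{2r}^{3r}b_t(\xi)\dd t .
\]
For large $p$ we have $\|\sQ b(\xi)\|_2\le2K\sqrt n\le n$. By \eqref{eq.hatxi},
\begin{equation}\label{eq.bary}
 \Big\|b(\xi)-\int\pos\dd\xi\Big\|_1\le2Kr_1+Kr_2\le Cp^5\sigma .
\end{equation}
In particular $\|b(\xi)\|_1\le\Delta+r+Cp^5\sigma\le2\Delta$.

\textbf{Step 3.} We show that $b$ is $Cp^5$-Lipschitz on $\mathcal N$. Let $\epsilon=\|\xi-\xi'\|$. If $\epsilon\ge\sigma$, the bound follows from \eqref{eq.bary}. If $\epsilon<\sigma$, every pair in an optimal matching has $d_Y=d_G$. Then $\|\xi-\xi'\|_G=\epsilon$ and $|\alpha_\xi-\alpha_{\xi'}|\le\epsilon<r$. For $t\in[2r,3r]$ this gives
\[
 A_{t+\epsilon}(\xi)\subseteq A_t(\xi')\subseteq A_{t-\epsilon}(\xi).
\]
So both $\hat\xi$ and $\hat\xi'$ are supported in $A_t(\xi')$, and $\|\hat\xi-\hat\xi'\|_G\le5Kr_1$ by \eqref{eq.hatxi}. These two measures are integer valued and different clusters are more than $5Kr_1$ apart. Hence they give the same mass to each cluster of $A_t(\xi')$, and we may compute $b_t(\xi')$ with $\hat\xi$ in place of $\hat\xi'$.

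Fix $a$ in the support of $\hat\xi$ and put $\varrho(t)=\rad A_t(\xi,a)$. This function is nonincreasing with values in $[0,r_2]$. The clusters of $a$ in $A_t(\xi)$ and in $A_t(\xi')$ both contain $A_{t+\epsilon}(\xi,a)$ and are contained in $A_{t-\epsilon}(\xi,a)$. By \eqref{eq.centre}, their centres are at distance at most $2(\varrho(t-\epsilon)-\varrho(t+\epsilon))$. The integral of this bound over $[2r,3r]$ is at most $4\epsilon r_2$. Therefore
\[
 \|b(\xi)-b(\xi')\|_1\le4Kr_2\,\epsilon/r\le Cp^4\epsilon .
\]

\textbf{Step 4.} Put $f=(1-\rho/r)\,b$ on $\mathcal N$ and $f=0$ elsewhere. The cutoff adds at most $2\Delta/r=8p^5$ to the Lipschitz constant. The other three claims follow from Step 2.
\end{proof}

Let $\Omega$ be the convex body $\{x\in\R^n\mid\|\sP x\|_1\le p^6\sigma,\ \|\sQ x\|_1\le s\}$.

\begin{lemma}\label{lem.fractional}
For each $x\in\Omega$ there are a signed measure $\xi_x$ on $Y$ of total mass one, with all atoms at least $-1$, and a point $a_x\in Y$, such that
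\[
 \|\xi_x-\xi_{x'}\|\le2\|x-x'\|_1,\qquad\|\xi_x-\delta_{a_x}\|\le6\sigma,\qquad\|\pos(a_x)-\sP x\|_1\le2\sigma .
\]
\end{lemma}

\begin{proof}
Take independent random variables as follows: $Z$ is uniform on $[-s,s]^n$, $Z'$ has a smooth density supported in the Euclidean unit ball, $Z''$ is uniform on $[0,1]^n$, and $w$ is uniform on $\Gamma$. Let $\beta_y$ be the law of $(\lfloor y+\sP Z+Z'+Z''\rfloor,w)$, and define
\[
 \xi_x=s\,\beta_{\sP x+\sQ x/s}-(s-1)\,\beta_{\sP x}.
\]
We have $\|\sP Z\|_1\le ns=\sigma$. For the two values of $y$ used here, $y+\sP Z+Z'$ thus lies in the convex set $B=\{y\mid\|\sQ y\|_2\le2,\ \|y\|_1\le\Delta/2\}$. All vertices of unit lattice cubes that meet $B$ belong to $\Lambda$. So $\xi_x$ is a measure on $Y$, and its atoms are at least $-s/|\Gamma|\ge-1$.

Let $\phi$ be 1-Lipschitz on $Y$. Its average over $\Gamma$ changes by at most $1$ between adjacent points of $\Lambda$. The multilinear interpolant of this average is 1-Lipschitz on $B$ for the $\ell_1$-norm. Extend it from $B$ to a 1-Lipschitz function $\phi_1$ on $\ell_1^n$, and put $\phi_2(y)=\E\,\phi_1(y+\sP Z+Z')$. Then $\phi_2$ is smooth and 1-Lipschitz, and $\int\phi\dd\beta_y=\phi_2(y)$ for the relevant $y$.

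The densities of $Z$ and $Z+v$ are at $L^1$-distance at most $\|v\|_1/s$. The function $\phi_1(y+\cdot)-\phi_1(y'+\cdot)$ is bounded by $\|y-y'\|_1$. Consequently
\[
 |\partial_{\sP v}\phi_2(y)-\partial_{\sP v}\phi_2(y')|\le\|y-y'\|_1\|v\|_1/s .
\]
With $y=\sP x+\sQ x/s$, the derivative of $x\mapsto\int\phi\dd\xi_x$ in a direction $v$ equals
\[
 \partial_v\phi_2(y)+(s-1)\big(\partial_{\sP v}\phi_2(y)-\partial_{\sP v}\phi_2(\sP x)\big).
\]
Since $\|y-\sP x\|_1\le1$, this is at most $2\|v\|_1$ in absolute value, which proves the first claim. We also get $\|\xi_x-\beta_{\sP x}\|\le s$. Every point in the support of $\beta_{\sP x}$ has its position within $2\sigma$ of $\sP x$, so this support has $d_Y$-diameter at most $5\sigma$. Any of its points can serve as $a_x$.
\end{proof}

\subsection{The kernel}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Let $p$ be the largest power of two with $p^{77}\le\log M$. By \eqref{eq.size} there is a configuration $m_0$ of mass $M-1$ on $Y$ with at least one particle at every point.

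\textbf{Step 1.} We define the kernel. Let $X$ consist of $Y$ and of further points $o_w$, $w\in\{-1,1\}^n$. Each $o_w$ is at distance $D_0\ge\diam Y$ from all other points. Put $T=\Delta^{-1}\sP+n^{-1}\sQ$. For configurations $m$ of mass $M$ define
\[
 \Phi(m)=\begin{cases}Tf(m-m_0)&\text{if $m$ is supported in }Y,\\ T^{-1}w&\text{if }m=M\delta_{o_w},\\0&\text{otherwise,}\end{cases}
 \qquad k(m,m')=\langle\Phi(m),\Phi(m')\rangle_{\R^n}.
\]
In the first case Lemma \ref{lem.integer} gives $\|\Phi(m)\|_2\le3$. So $\|T\Phi(m')\|_\infty\le3$ for every $m'$. On configurations supported in $Y$, the function $k(\cdot,m')$ is therefore $L$-Lipschitz, where $L=C_0p^5$ with an absolute constant $C_0\ge1$. Any other two configurations with different values of $\Phi$ are at distance at least $D_0$. The values of $k$ do not depend on $D_0$, so $k$ is $L$-Lipschitz once $D_0$ is large.

\textbf{Step 2.} Let $\bar k$ be an $L_1$-Lipschitz kernel on the nonnegative measures of mass $M$ that extends $k$. We first assume $L_1\ge L$. Let $\bar\Phi$ be a feature map of $\bar k$. The vectors $\bar\Phi(m)$, for configurations $m$, have the same inner products as the vectors $\Phi(m)$, which span $\R^n$. So we may identify their span with $\R^n$. Define $F(z)\in\R^n$ by requiring that $TF(z)$ is the orthogonal projection of $\bar\Phi(z)$ onto this span. Then $F(m)=f(m-m_0)$ for configurations in $Y$, and
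\[
 \langle F(z),w\rangle=\bar k(z,M\delta_{o_w})\quad\text{for all }w\in\{-1,1\}^n,\qquad\|TF(z)\|_2^2\le\bar k(z,z).
\]
By the first identity, $F$ is $L_1$-Lipschitz into $\ell_1^n$.

For $x\in\Omega$, the measure $z_x=m_0+\xi_x$ is nonnegative and has mass $M$. It lies within $6\sigma$ of the configuration $m_0+\delta_{a_x}$, so $\bar k(z_x,z_x)\le9+12L_1\sigma$. By Lemmas \ref{lem.integer} and \ref{lem.fractional}, the map $\Psi(x)=F(z_x)$ satisfies
\begin{equation}\label{eq.psi}
 \|\Psi(x)-\Psi(x')\|_1\le2L_1\|x-x'\|_1,\quad\|\Psi(x)-\sP x\|_1\le CL_1\sigma,\quad\|\sQ\Psi(x)\|_2\le Cn\sqrt{L_1\sigma}.
\end{equation}
The last bound is the one that uses positive definiteness.

\textbf{Step 3.} We average the derivative of $\Psi$. Let $u,u'\in[-1,1]^n$ have independent coordinates with density $\psi(t)\propto(1-|t|)^{\nu}$, where $\nu=\log n$. Put $S(u)=(\psi'(u_i)/\psi(u_i))_i$. Since $\E|S(u)_i|^\nu=\nu^\nu(\nu+1)$, we have
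\[
 \E\|S(u)\|_\infty\le\nu\,(n(\nu+1))^{1/\nu}\le C\log n .
\]
The random point $x=p^6s\,\sP u+\tau\,\sQ u'$ lies in $\Omega$ and has a density. By Rademacher's theorem the matrix $J=\E\,D\Psi(x)$ is well defined. Its columns have $\ell_1$-norm at most $2L_1$, so
\[
 |\tr(\sH J)|\le2L_1\sqrt n .
\]
Integration by parts in $u$ and in $u'$, together with \eqref{eq.psi}, gives
\begin{align*}
 |\tr(J\sP)-n/2|&=\frac{|\E\langle\Psi(x)-\sP x,S(u)\rangle|}{p^6s}\le\frac{CL_1\sigma\log n}{p^6s}=CL_1\sqrt n\log n,\\
 |\tr(\sQ J\sQ)|&=\frac{|\E\langle\sQ\Psi(x),S(u')\rangle|}{\tau}\le\frac{Cn^{3/2}\sqrt{L_1\sigma}\log n}{\tau}=C\sqrt{L_1n}\,\log n .
\end{align*}
As $\tr(\sH J)=\tr(J\sP)-\tr(\sQ J\sQ)$, we conclude that $n/2\le CL_1\sqrt n\log n$. Recall that $\sqrt n=p^6$ and $p\ge\frac12(\log M)^{1/77}$. Hence
\[
 L_1/L\ge c\,p/\log p\ge c\,(\log M)^{1/80}.
\]
For large $M$ this excludes $L_1=L$, and therefore also every smaller Lipschitz constant.
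\end{proof}

\begin{remark}
The loss is unbounded already on a single compact space. Rescale the space constructed for $M$ to diameter $2^{-M}$, and glue all these spaces at one point. Collapsing the other pieces to this point is a 1-Lipschitz retraction onto each piece. Pull the kernels back along these retractions and normalize them so that $L=1$. Each kernel has a zero, so they are uniformly bounded. The resulting sequence satisfies \cite[Assumption~3.1]{FHRST} with $\omega_k(t)=t$, and it has no uniformly Lipschitz extensions to kernels on $\Pb(X)$.
\end{remark}

\section{Examples}\label{sec.examples}

\subsection{Double-sum kernels}
Let $k^{[M]}(\vec x,\vec x')=M^{-2}\sum_{i,j}k_0(x_i,x'_j)$ for a continuous kernel $k_0$ on $X$, as in \cite[Section~5.2]{FHRST}. By unbiasedness, \eqref{eq.kbar} equals $\iint k_0\dd\mu\dd\nu$. The general construction thus returns the mean field limit itself, for every $M$.

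\subsection{States on a line}
For $X\subset\R$ there is no loss. Let $q_\mu$ be the quantile function of $\mu$, let $U$ be uniform on $(0,1)$, and use systematic sampling: $R_\mu$ is the law of $\frac1M\sum_{i=1}^M\delta_{q_\mu((i-U)/M)}$. This is exact and unbiased. Using the same $U$ for two measures gives $\WW(R_\mu,R_\nu)\le\int_0^1|q_\mu-q_\nu|=\dkr(\mu,\nu)$.

\subsection{H\"older metrics}
Let $X\subseteq[0,1]^d$ with $d_X(x,y)=\|x-y\|_\infty^\alpha$, where $0<\alpha<1$. The kernel metric of the Laplace kernel is equivalent to the case $\alpha=\frac12$. Here $L_M$ can be replaced by a constant $C_{d,\alpha}$. Choose an integer $b$ with $\theta=b^\alpha\ge200$. For finite $X$, use the nested grids of side $b^{-j}$, $j\ge1$, with a common uniform random shift, down to a level at which all points are separated. This hierarchy does not depend on the measure. By Lemma \ref{lem.tree}, moving mass from $u$ to $v$ costs at most
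\[
 100\sum_{j\ge1}b^{-(j-1)\alpha}\min\{1,\,d\,b^j\|u-v\|_\infty\}\le C_{d,\alpha}\|u-v\|_\infty^\alpha
\]
per unit. Compact sets are handled as in Step 6 of the proof of Theorem \ref{thm.rounding}.

\section{Conclusion}\label{sec.conclusion}

Every continuous permutation invariant kernel on $M$ particles is the restriction of a kernel on $\Pb(X)$ with an isometric RKHS, the same solutions of learning problems, and almost the same regularity. In the worst case the Lipschitz constant grows by a factor $(\log M)^{\Theta(1)}$. Two questions are left open. The exponents in \eqref{eq.main} are far apart, and we do not expect either to be optimal. Also, the lower bound uses state spaces of unbounded dimension. For subsets of $\R^d$ with the Euclidean metric and fixed $d\ge2$, we have not decided whether the loss is bounded in $M$.

\begin{thebibliography}{99}\small

\bibitem{AP} L.~Ambrosio and D.~Puglisi, \emph{Linear extension operators between spaces of Lipschitz maps and optimal transport}, J. Reine Angew. Math., 764 (2020).

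\bibitem{BBMN} N.~Bansal, N.~Buchbinder, A.~Madry, and J.~Naor, \emph{A polylogarithmic-competitive algorithm for the $k$-server problem}, J. ACM, 62 (2015).

\bibitem{Bartal} Y.~Bartal, \emph{Probabilistic approximation of metric spaces and its algorithmic applications}, in Proc. FOCS, 1996.

\bibitem{BCLLM} S.~Bubeck, M.~B. Cohen, J.~R. Lee, Y.~T. Lee, and A.~Madry, \emph{$k$-server via multiscale entropic regularization}, in Proc. STOC, 2018.

\bibitem{BNS} N.~Buchbinder, J.~Naor, and R.~Schwartz, \emph{Simplex partitioning via exponential clocks and the multiway cut problem}, in Proc. STOC, 2013.

\bibitem{Cardaliaguet} P.~Cardaliaguet, \emph{Notes on mean field games}, from lectures by P.-L. Lions, 2010.

\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard, \emph{Scaling algorithms for unbalanced optimal transport problems}, Math. Comp., 87 (2018).

\bibitem{DDKT} M.~D\'iaz, D.~Drusvyatskiy, J.~Kendrick, and R.~R. Thomas, \emph{Invariant kernels: rank stabilization and generalization across dimensions}, arXiv:2502.01886, 2025.

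\bibitem{Efron} B.~Efron, \emph{Increasing properties of P\'olya frequency functions}, Ann. Math. Statist., 36 (1965).

\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, and K.~Talwar, \emph{A tight bound on approximating arbitrary metrics by tree metrics}, J. Comput. System Sci., 69 (2004).

\bibitem{FHRST} C.~Fiedler, M.~Herty, M.~Rom, C.~Segala, and S.~Trimpe, \emph{Reproducing kernel Hilbert spaces in the mean field limit}, Kinet. Relat. Models, 16 (2023).

\bibitem{FHT} C.~Fiedler, M.~Herty, and S.~Trimpe, \emph{On kernel-based statistical learning in the mean field limit}, arXiv:2310.18074, 2023.

\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss, \emph{Extensions of Lipschitz mappings into a Hilbert space}, Contemp. Math., 26 (1984).

\bibitem{Lee} J.~R. Lee, \emph{Fusible HSTs and the randomized $k$-server conjecture}, in Proc. FOCS, 2018.

\bibitem{LN} J.~R. Lee and A.~Naor, \emph{Extending Lipschitz functions via random metric partitions}, Invent. Math., 160 (2005).

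\bibitem{LC} E.~Levin and V.~Chandrasekaran, \emph{Any-dimensional learning by sampling}, arXiv:2607.07680, 2026.

\bibitem{Margulis} G.~A. Margulis, \emph{Explicit constructions of graphs without short cycles and low density codes}, Combinatorica, 2 (1982).

\bibitem{McShane} E.~J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc., 40 (1934).

\bibitem{Minty} G.~J. Minty, \emph{On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions}, Bull. Amer. Math. Soc., 76 (1970).

\bibitem{NR} A.~Naor and Y.~Rabani, \emph{On Lipschitz extension from finite subsets}, Israel J. Math., 219 (2017).

\bibitem{Ohta} S.~Ohta, \emph{Extending Lipschitz and H\"older maps between metric spaces}, Positivity, 13 (2009).

\bibitem{PP} R.~Pemantle and Y.~Peres, \emph{Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures}, Combin. Probab. Comput., 23 (2014).

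\bibitem{Sampford} M.~R. Sampford, \emph{On sampling without replacement with unequal probabilities of selection}, Biometrika, 54 (1967).

\bibitem{Sobczyk} A.~Sobczyk, \emph{Projections in Minkowski and Banach spaces}, Duke Math. J., 8 (1941).

\bibitem{SC} I.~Steinwart and A.~Christmann, \emph{Support Vector Machines}, Springer, 2008.

\end{thebibliography}

\end{document}
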